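# Sharp Bounds on the Gain from Frame Stacking in TV-type Denoising at a Common Curved Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergmann and Weinmann denoise a phase-valued film by treating $k$ neighboring frames as the channels of one image and minimizing a coupled TV-type functional. We determine how much this gains for piecewise constant $N\times N$ frames that share a smooth convex edge. With the best weights, the squared error per frame is of exact order $\sigma^2(N/k+\sqrt N)$. Here the noise is independent and sub-Gaussian with variance $\sigma^2$, and the squared length of the jump vector is at least $\sigma^2\max\{k,\sqrt N\}$. In cyclic channels, jumps and noise are bounded by a fixed angle. Thus stacking gains a factor of order $k$ up to $k\approx\sqrt N$ and then saturates. The lower bound holds for any finite family of integer difference stencils, all weights and all local minimizers. It also shows that second order terms of comparable weight reduce the gain to a constant. In contrast, we construct a real-valued piecewise affine scene for which the second order model attains $\sigma^2(N/k+1)$.

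## 1 Introduction

The Rudin–Osher–Fatemi functional [12] is commonly extended to images with several channels by taking the Euclidean norm of each difference across the channels. We refer to [4, 7] for this and other couplings. Building on [2], Bergmann and Weinmann [1] introduced such a model, with first and second order differences, for data in $(\mathbb S^1)^m\times\mathbb R^n$.

In [1, Section 4.3] they apply it to a film. They regard thirteen frames with a common circular edge as one image with values in $(\mathbb S^1)^{13}$, and obtain a clearly better result than by frame-wise denoising. Their functional contains no temporal differences, so the improvement is due to the coupling alone. We ask how large this improvement can become with more frames, better weights or further stencils.

For a single real channel, the error of anisotropic TV denoising has been studied in detail. We quote the results as total squared errors on an $N\times N$ grid.

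- Hütter and Rigollet [8] obtain $O(\sigma^2N\log^2N)$ for images with $O(N)$ nonzero differences.
- Chatterjee and Goswami [5] obtain $\sigma^2\sqrt N$, up to logarithms, for the constrained estimator and a few axis-parallel rectangles. They prove a matching lower bound in the small noise limit, and observe the order $\sigma^2N$ numerically for a diagonal edge.
- Zhang [13] proves risk bounds for the penalized estimator, including rectangular partitions.
- Ortelli and van de Geer [10] reach almost parametric rates on rectangles by means of the mixed second order difference.

Less seems to be known about the effect of coupling. For the group lasso in multi-task regression, Lounici, Pontil, van de Geer and Tsybakov [9] show that it saves a logarithmic factor. Bleakley and Vert [3] show that it helps to locate common change points of univariate signals. We know of no earlier result that gives the dependence of the error of coupled TV image denoising on the number of channels.

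**Contributions.** Let $\operatorname{Err}$ be the total squared error divided by $k\sigma^2$. We consider independent sub-Gaussian noise and frames that jump by a vector $h\in\mathbb R^k$ across a convex $C^2$ curve. In cyclic channels, jumps and noise are bounded as specified in Section 2.

(i) If $\|h\|^2\ge\sigma^2\max\{k,\sqrt N\}$, then the smallest error the model can achieve has the order
$$N/k+\sqrt N,$$
with no logarithmic gap. The upper bound needs no lower bound on $\|h\|$. The floor $\sqrt N$ needs only $\|h\|^2\ge k\sigma^2$. The lower bound covers weights chosen after seeing the ground truth, as in the experiments of [1].

(ii) Let $\rho$ be the ratio of the largest higher order weight to the largest weight. If $\|h\|^2\ge k\sigma^2$, then $\operatorname{Err}$ is at least of order $\rho N$, however many frames are stacked. For real-valued channels and $\rho\le c/\log^4N$, this additional term is sharp.

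(iii) For an explicit real-valued piecewise affine scene, second order differences achieve the order $N/k+1$. A single frame with slope parameter at least $\sigma$ has error of order $N$. So the saturation in (i) does not extend to creases.

The floor comes from two competing errors. Let $\lambda$ be the regularization weight. At about $N$ pixels of the edge, the noise orthogonal to $h$ can be removed only at the price of a bias of size $k\sigma^2/\lambda$ along $h$. The loss of contrast adds a squared error $\lambda^2$. The sum $Nk^2\sigma^4/\lambda^2+\lambda^2$ is at least $2k\sigma^2\sqrt N$.

Our upper bounds use two known ideas. One is to bound the error by the distance from the noise to a subdifferential, cf. Oymak and Hassibi [11]. The other is to interpolate the dual variable while leaving room for the noise away from the jumps, cf. [6, 10].

**Outline of the paper.** Section 2 fixes the functional and the data. Section 3 contains the lower bound and Section 4 the matching upper bound. In Section 5 we compare stacking with frame-wise denoising and treat the piecewise affine scene.

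## 2 Variational models and data for stacks of frames

Let $\Omega_0=\{1,\dots,N\}^2$, $\mathcal X=(\mathbb S^1)^m\times\mathbb R^n$ and $k=m+n$. The map $(\cdot)_{\mathcal X}$ reduces the first $m$ components of a vector to $[-\pi,\pi)$. Norms without a subscript are Euclidean, and $\delta_z$ is the indicator of the pixel $z$.

### 2.1 The functional

A *stencil* is a nonzero, finitely supported function $w\colon\mathbb Z^2\to\mathbb Z$ with sum zero. It is of *higher order* if it annihilates affine functions. The model of [1] uses seven stencils:

- $(-1,1)$ in the horizontal, the vertical and both diagonal directions;
- $(1,-2,1)$ in the horizontal and the vertical direction;
- the mixed stencil $-\delta_{(0,0)}+\delta_{(1,0)}+\delta_{(0,1)}-\delta_{(1,1)}$.

We fix any finite family $\mathcal W$ containing these seven, and put $B=\max_{w\in\mathcal W}\|w\|_1\ge4$.

Each $w\in\mathcal W$ has a weight $\lambda_w\ge0$. A *placement* $e$ of $w$ is a translate supported in $\Omega_0$. We set $\lambda_e=\lambda_w$ and $D_ex=\sum_ze(z)x_z$, and write $e\ni z$ if $e(z)\ne0$. For data $f$ we consider
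$$J(x)=\frac12\sum_z\|(x_z-f_z)_{\mathcal X}\|^2+\sum_e\lambda_e\|(D_ex)_{\mathcal X}\|.$$
For the seven stencils, this is the denoising functional of [1], by [1, Lemma 2.2].

Let $\lambda$ be the largest weight and $\mu$ the largest weight of a higher order stencil. We put $\rho=\mu/\lambda$, with $\rho=0$ if $\lambda=0$. For a real-valued image $\psi$, let $T_w(\psi)$ be the sum of $|D_e\psi|$ over the placements of $w$, and let $T=\sum_w\lambda_wT_w$.

### 2.2 Scenes and noise

The clean stack is $g_z=g_0+\chi_zh$, where $g_0,h\in\mathbb R^k$ and $h\ne0$. We write $H=\|h\|$ and $\theta=h/H$. The integer-valued image $\chi$ is one of the following.

*The edge scene.* Fix a compact convex set $K\subset(0,1)^2$ with nonempty interior and $C^2$ boundary, for instance a disc. Then $\chi$ is the indicator of $A=\Omega_0\cap NK$, and $\Sigma=\partial(NK)$.

*The crease scene.* Here $m=0$, and $\mathcal W$ consists of the seven stencils. Let $a=\lfloor N/8\rfloor$. In coordinates $(i,j)$ with origin at the pixel $(3a,3a)$, put
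$$\chi(i,j)=\max\{0,\;2i,\;j,\;2i+j-2a\}.$$
The set $\Sigma$ of creases consists of the segment from $(0,0)$ to $(a,2a)$ and four axis-parallel rays.

A placement is *active* if $D_e\chi\ne0$. We observe $f=(g+\xi)_{\mathcal X}$. The entries $\xi_{z,t}$ are independent with mean zero and variance $\sigma^2>0$. For a fixed $\kappa$ they satisfy $\mathbb E\exp(s\xi_{z,t})\le\exp(\kappa\sigma^2s^2)$ for all $s\in\mathbb R$. In the cyclic channels we always assume
$$|h_t|\le\pi/B,\qquad|\xi_{z,t}|\le\pi/4\qquad(t\le m).\tag{1}$$
The error of an estimate $x$ is
$$\operatorname{Err}(x)=\frac1{k\sigma^2}\sum_z\|(x_z-g_z)_{\mathcal X}\|^2 .$$

Positive constants $c,C$ may change from line to line and depend only on $\mathcal W$, $K$ and $\kappa$. Throughout, $N$ exceeds such a constant. There is no restriction on $k$.

## 3 Lower bounds for arbitrary weights

We first derive optimality conditions that hold in spite of the non-convexity of $J$. We then evaluate them at pixels whose value can be changed without increasing the regularizer.

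### 3.1 Optimality conditions

Let $\hat x$ be a local minimizer of $J$, and put
$$r=(f-\hat x)_{\mathcal X},\qquad v=(\hat x-g)_{\mathcal X},\qquad b_e=(D_e\hat x)_{\mathcal X}.$$

**Lemma 3.1.** *There are $q_e\in\mathbb R^k$ with $\|q_e\|\le\lambda_e$ and $r_z=\sum_ee(z)q_e$, such that $q_e=\lambda_eb_e/\|b_e\|$ whenever $b_e\ne0$. Moreover,*
$$\|r_z-\xi_z\|\le3\|v_z\|,\qquad\|b_e-(D_e\chi)h\|\le3\|D_ev\|.\tag{2}$$

*Proof.* The convex function
$$u\mapsto\tfrac12\|r-u\|^2+\sum_e\lambda_e\|b_e+D_eu\|$$
majorizes $J(\hat x+u)$ and agrees with it at $u=0$. Hence $0$ minimizes it, and the subgradient condition yields the $q_e$.

For $|s|\le\pi/2$ and all real $s'$ we have $|(s+s')_{2\pi}-s|\le3|s'|$. Indeed, the left side equals $|s'|$ if $|s'|<\pi/2$, and it never exceeds $3\pi/2$. Now $r=(\xi-v)_{\mathcal X}$ and $b_e=((D_e\chi)h+D_ev)_{\mathcal X}$. In the edge scene $|D_e\chi|\le B/2$, so (1) gives (2) in each cyclic channel. In linear channels (2) is immediate. ∎

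For a real-valued image $\psi$ we define the defects
$$\Delta_e(\psi)=\lambda_e|D_e\psi|-\langle q_e,\theta\rangle D_e\psi\ge0 .$$
Their sum is
$$\Delta(\psi)=T(\psi)-\langle r,\psi\theta\rangle,\qquad\text{where }\ \langle r,\psi\theta\rangle=\sum_z\psi_z\langle r_z,\theta\rangle.\tag{3}$$
Put $\Delta^z=\sum_{e\ni z}\Delta_e(\chi)$, so that $\sum_z\Delta^z\le B\Delta(\chi)$. By (3), for every real $s$,
$$\sum_{e\ni z}\Delta_e(\chi+s\delta_z)=\Delta^z+T(\chi+s\delta_z)-T(\chi)-s\langle r_z,\theta\rangle.\tag{4}$$

**Lemma 3.2.** *We have $\Delta(\chi)\le C\lambda\|v\|^2/H^2$. If $k=1$ and $|D_ev|<H/3$, then $\Delta_e(\chi)=0$.*

*Proof.* Only active placements contribute. For these, put $\bar b=(D_e\chi)h$. If $b_e\ne0$, then
$$\lambda_e-\Big\langle q_e,\frac{\bar b}{\|\bar b\|}\Big\rangle=\frac{\lambda_e}2\Big\|\frac{b_e}{\|b_e\|}-\frac{\bar b}{\|\bar b\|}\Big\|^2\le2\lambda_e\frac{\|b_e-\bar b\|^2}{\|\bar b\|^2}.$$
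The inequality between the outer terms also holds if $b_e=0$. Multiply by $|D_e\chi|\ge1$ and use (2) to get $\Delta_e(\chi)\le18\lambda_e\|D_ev\|^2/H^2$. Summation proves the first claim. In the second case, (2) shows that $b_e$ and $\bar b$ have the same sign. ∎

### 3.2 Pixels that can be moved at no cost

At such a pixel, noise along $h$ of one sign essentially cannot be removed.

**Lemma 3.3.** *Let $Z$ be a fixed set of pixels with $cN\le|Z|\le N$, and let $\varepsilon\in\{\pm1\}$. Suppose that*
$$T_w(\chi+\tfrac\varepsilon2\delta_z)\le T_w(\chi)\qquad\text{for all }z\in Z,\ w\in\mathcal W.$$
*Then, with probability at least $1-C/N$, all local minimizers for all weights satisfy*
$$\sigma N\le C\big(\Delta(\chi)+\sqrt N\|v\|\big).\tag{5}$$
*If $k=1$ and $H\ge\sigma$, they also satisfy $\|v\|^2\ge c\sigma^2N$.*

*Proof.* The variables $\eta_z=\varepsilon\langle\xi_z,\theta\rangle$ are independent and centered. They have variance $\sigma^2$ and fourth moment at most $C\sigma^4$. Hölder's inequality gives $\mathbb E(\eta_z)_+\ge c\sigma$, and the Paley–Zygmund inequality gives $\mathbb P(\eta_z\ge c\sigma)\ge c$. By Chebyshev's inequality, with probability at least $1-C/N$ there are at least $cN$ pixels $z\in Z$ with $\eta_z\ge c\sigma$.

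The left side of (4) is nonnegative, so $\varepsilon\langle r_z,\theta\rangle\le2\Delta^z$. By (2), each of these pixels therefore satisfies
$$c\sigma\le2\Delta^z+3\|v_z\|.$$
Summation yields (5).

Let $k=1$ and $H\ge\sigma$. If $\Delta^z=0$, then $|v_z|\ge c\sigma$. Otherwise Lemma 3.2 gives $|D_ev|\ge\sigma/3$ for some $e\ni z$. In both cases $|v|\ge c\sigma$ at a pixel within bounded distance of $z$. This proves the last claim. ∎

A curved edge contains many such pixels, whatever the stencils are.

**Lemma 3.4.** *In the edge scene there is a set $Z\subset A$ with $cN\le|Z|\le N$ such that, for all $z\in Z$ and $w\in\mathcal W$:*

*(a) $T_w(\chi-\delta_z)=T_w(\chi)\ge cN$;*

*(b) for every $e\ni z$, at least one of $D_e\chi$ and $D_e(\chi-\delta_z)$ is nonzero.*

*Proof.* Let $S$ be the finite set of nonzero differences of two points in the support of a stencil. For a large integer $M$, the vector $\nu=(5,5M+1)$ satisfies $|\langle\nu,u\rangle|\ge5$ for all $u\in S$. The vector $u_0=(-M,1)$ satisfies $\langle\nu,u_0\rangle=1$.

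Let $\ell$ be $\|\nu\|$ times the signed distance to $\Sigma$, negative inside. At some point of $\Sigma$ we have $\nabla\ell=\nu$. By continuity and scaling, the following holds in a ball of radius $cN$ about this point. A step by $u_0$ increases $\ell$ by an amount in $[\frac12,\frac32]$. A step by $u\in S$ changes $\ell$ by at least $2$ in modulus, with the sign of $\langle\nu,u\rangle$.

The concentric ball of half the radius contains at least $cN$ pixels within distance $1$ of $\Sigma$. From each of them, a bounded number of steps $\pm u_0$ leads to a pixel with $-\frac32<\ell\le0$. So there are at least $cN$ pixels of this kind. Let $Z$ consist of between $cN$ and $N$ of them. For $z\in Z$ and $u\in S$ we then have
$$z+u\in A\iff\langle\nu,u\rangle<0 .$$

Order the support of $w$ by increasing $\langle\nu,\cdot\rangle$. Let $w_1,\dots,w_d$ be the corresponding coefficients and $P_j=w_1+\dots+w_j$. The placement $e$ whose $j$th point is $z$ satisfies
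$$D_e\chi=P_j,\qquad D_e(\chi-\delta_z)=P_{j-1}.$$
Since $P_0=P_d=0$, the sums of the moduli over $j=1,\dots,d$ agree. Since $P_1\ne0$, we have $T_w(\chi)\ge|Z|$. Finally, $P_j-P_{j-1}=w_j\ne0$ gives (b). ∎

### 3.3 The error at an edge

**Theorem 3.5.** *Consider the edge scene, with (1) and $H^2\ge k\sigma^2$. With probability at least $1-CN^{-1/4}$, simultaneously for all weights, every local minimizer of $J$ satisfies*
$$\operatorname{Err}(\hat x)\ge c\big(\sqrt N+\rho N\big).$$
*If in addition $H^2\ge\sigma^2\sqrt N$ or $k=1$, then on the same event*
$$\operatorname{Err}(\hat x)\ge c\big(N/k+\sqrt N+\rho N\big).$$

*Proof.* Take $Z$ from Lemma 3.4. By convexity of $T_w$, Lemma 3.3 applies with $\varepsilon=-1$. This settles $k=1$, so let $k\ge2$.

*Step 1: a smoothed edge.* Let $\bar\chi$ be the average of the translates of $\chi$ by the vectors in $\{0,\dots,M-1\}^2$, for a constant $M$ to be chosen. The set $A$ is far from the boundary of $\Omega_0$, so convexity gives $T_w(\bar\chi)\le T_w(\chi)$ for every $w$.

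The Laurent polynomial of a higher order stencil vanishes to second order at $(1,1)$. Such a stencil is therefore a finite linear combination of translates of $\partial_i*\partial_j$, where $\partial_1,\partial_2$ are the axis-parallel first differences. We have
$$\|\partial_i*\partial_j*\bar\chi\|_1\le\tfrac2M\|\partial_j*\chi\|_1\le4N/M.$$
By Lemma 3.4(a), we can fix $M$ so that $T_w(\bar\chi)\le T_w(\chi)/2$ for all higher order $w$. Then
$$T(\chi)-T(\bar\chi)\ge c\mu N,\qquad\|\chi-\bar\chi\|\le C\sqrt N.\tag{6}$$

*Step 2: the event.* Let $\perp$ denote the component orthogonal to $\theta$. Besides the event of Lemma 3.3, we require
$$\sum_{z\in Z}\|\xi_z^\perp\|^2\ge\tfrac12(k-1)\sigma^2|Z|$$
and
$$|\langle\xi,\psi\theta\rangle|\le\sigma N^{1/8}\|\psi\|\qquad\text{for }\psi\in\{\chi,\ 1_Z,\ \chi-\bar\chi\}.$$
Each $\|\xi_z^\perp\|^2$ has mean $(k-1)\sigma^2$ and second moment at most $Ck^2\sigma^4$. By Chebyshev's inequality, all requirements hold with probability at least $1-CN^{-1/4}$. None of them involves the weights.

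Put
$$U=\|v\|+\sigma N^{1/8},\qquad Q=\sqrt N\,U+\lambda U^2/H^2 .$$
By (2), $|\langle r,\psi\theta\rangle|\le3U\|\psi\|$ for the three images $\psi$. Using Lemma 3.2, we obtain from (5), from (3) and (6), and from (3) and Lemma 3.4(a), respectively,
$$\sigma N\le CQ,\qquad\mu N\le CQ,\qquad\lambda N\le C\big(\lambda U^2/H^2+NU\big).\tag{7}$$

*Step 3: the noise orthogonal to the jump.* Let $z\in Z$ and $e\ni z$. By Lemma 3.4(b) and integrality,
$$\lambda_e-|\langle q_e,\theta\rangle|\le\Delta_e(\chi)+\Delta_e(\chi-\delta_z).$$
Also,
$$\|q_e^\perp\|^2\le\lambda_e^2-\langle q_e,\theta\rangle^2\le2\lambda\big(\lambda_e-|\langle q_e,\theta\rangle|\big).$$
We sum over $e\ni z$ and use (4) with $s=-1$, together with Lemma 3.4(a). This gives the central inequality
$$\|r_z^\perp\|^2\le C\lambda\big(2\Delta^z+\langle r_z,\theta\rangle\big).$$
Summing over $Z$ and using (2) and Step 2, we get
$$k\sigma^2N\le C(\lambda Q+U^2).\tag{8}$$

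*Step 4: conclusion.* Fix a sufficiently small constant $c_0$. If $U^2\ge c_0NH^2$, then $U^2\ge c_0k\sigma^2N$, which implies (9) below. Otherwise the last inequality in (7) gives $\lambda\le CU$, and we distinguish two cases.

Suppose first that $\lambda U\le\sqrt NH^2$, so that $Q\le2\sqrt NU$. Then (7) gives $U^2\ge c\sigma^2N$ and $\rho\lambda=\mu\le CU/\sqrt N$, and (8) becomes
$$k\sigma^2N\le C(\lambda\sqrt NU+U^2).$$
Inserting $\lambda\le CU$ yields $U^2\ge ck\sigma^2\sqrt N$. Multiplying instead by $\rho\le1$ and inserting the bound on $\rho\lambda$ yields $U^2\ge ck\sigma^2\rho N$.

Suppose now that $\lambda U>\sqrt NH^2$. Then $\lambda\le CU$ gives $U^2\ge c\sqrt NH^2$. Moreover $Q\le2\lambda U^2/H^2$, so the second inequality in (7) gives $U^2\ge c\rho NH^2$.

In all cases,
$$U^2\ge c\Big(k\sigma^2(\sqrt N+\rho N)+\min\{\sigma^2N,\sqrt NH^2\}\Big).\tag{9}$$
In particular $U\ge c\sigma N^{1/4}$, so $\|v\|\ge U/2$ for large $N$. Both assertions follow. ∎

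## 4 Upper bounds

We construct a subgradient of the regularizer at $g$ that is close to the noise. In Sections 4.1 and 4.2 we take $m=0$ and rescale to $\sigma=1$. We treat both scenes together, with $o=1$ for the edge and $o=2$ for the crease. Let $E_o$ be the set of horizontal and vertical placements of $(-1,1)$ if $o=1$, and of $(1,-2,1)$ if $o=2$. Let $d_e$ be the distance from the support of $e$ to $\Sigma$.

### 4.1 Transporting the noise away from the interface

Let $L=\lfloor\varepsilon_0N\rfloor$ for a small constant $\varepsilon_0$, and let
$$W=\{z\in\mathbb R^2:0\le z_2\le z_1\le L\}.$$

**Lemma 4.1.** *For each pixel $y$ there is a signed permutation matrix $\Gamma_y$ with the following properties. The triangle $y+\Gamma_yW$ lies in $[1,N]^2$, its interior misses $\Sigma$, and it contains no active placement from $E_o$.*

*Proof.* Consider the edge scene. If $y$ is farther than $2L$ from $\Sigma$, any of the eight triangles that fits into $[1,N]^2$ will do. Otherwise take the gradient of the signed distance at $y$, reversed if $y\in A$. Choose $\Gamma_y$ so that the cone over $\Gamma_yW$ contains this vector. Every direction in the cone is then within $\pi/4$ of it. For small $\varepsilon_0$, the gradient varies by less than $1/2$ on the triangle. So the signed distance decreases along all rays from $y$ if $y\in A$, and increases otherwise. Hence $\chi$ is constant on the triangle. The triangle lies in $[1,N]^2$ because $K\subset(0,1)^2$.

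In the crease scene it suffices to find an axis-parallel square of side $L$, with vertex $y$, in one of the four closed cells on which $\chi$ is affine. Two cells are rectangles with sides at least $2L$. The other two are such rectangles with a corner cut off by the oblique segment. Suppose $y$ lies in one of the latter, within $2L$ of the segment. Then we extend the square to the right and downwards in the cell where $\chi=2i$, and to the left and upwards in the cell where $\chi=j$. In all other cases, any such square that fits into the rectangle will do. ∎

The next lemma is a discrete version of Sobolev's integral representation in a cone. We put $\omega_e=\log(3+d_e)$ if $o=1$, and $\omega_e=(1+d_e)^2$ if $o=2$.

**Lemma 4.2.** *There are real numbers $G^y_e$ and real-valued images $R^y$ such that $G_e^y=0$ for active $e$ and*
$$\delta_y=R^y+\sum_{e\in E_o}G^y_e\,e,\qquad\sum_y\|R^y\|^2\le C,\qquad\sum_y(G_e^y)^2\le C\omega_e .$$

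*Proof.* Write $\operatorname{unif}I$ for the uniform probability vector on the integers in $I$. Define sequences $\phi_l=\delta_0$ for $l\le0$, and
$$\phi_l=2\operatorname{unif}[2^l,3\cdot2^l]-\operatorname{unif}[3\cdot2^l,5\cdot2^l]\qquad(l\ge1).$$
Each has sum $1$ and first moment $0$, and satisfies $\|\phi_l\|_1\le3$ and $|\phi_l|\le C2^{-l}$.

Both $\phi_l$ and $\phi_{l+1}$ are supported in $I_l$, where $I_l=\{0\}$ for $l<0$, $I_0=[0,10]$, and $I_l=[2^l,10\cdot2^l]$ for $l\ge1$. Their difference annihilates affine sequences. Taking partial sums $o$ times, we write it as a combination of $o$th order differences supported in $I_l$, with coefficients at most $C2^{l(o-1)}$ in modulus.

Put $\Phi_l=\phi_l\otimes\phi_{l-5}$. Then $\Phi_0=\delta_{(0,0)}$ and
$$\Phi_l-\Phi_{l+1}=(\phi_l-\phi_{l+1})\otimes\phi_{l-5}+\phi_{l+1}\otimes(\phi_{l-5}-\phi_{l-4}).$$
So $\Phi_l-\Phi_{l+1}$ is a combination of horizontal and vertical differences of order $o$ in the rectangle $I_l\times I_{l-5}$, with coefficients at most $C2^{l(o-2)}$ in modulus.

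Let $l_*$ be maximal with $10\cdot2^{l_*}\le L$. For $0\le l<l_*$, the rectangle lies in $\{0\le z_2\le z_1/2,\ z_1\le L/2\}\subset W$. If also $l\ge6$, its distance from $\partial W$ is at least $2^{l-5}$. Each point lies in at most five of these rectangles.

We sum over $0\le l<l_*$ and map the result by $z\mapsto y+\Gamma_yz$. This defines $G_e^y$, and $R^y$ is the image of $\Phi_{l_*}$. Thus $\|R^y\|^2\le CN^{-2}$. By Lemma 4.1, no active placement is used. If $e$ is used at level $l$, then $2^l\le32(1+d_e)$, and $y$ is within distance $C2^l$ of $e$. Therefore
$$\sum_y(G^y_e)^2\le C\sum_{l\ge0:\ 2^l\le32(1+d_e)}4^l\,4^{l(o-2)}\le C\omega_e.\qquad∎$$

Put $F_e=\sum_yG^y_e\xi_y\in\mathbb R^k$. Its components are independent and sub-Gaussian with variance proxy $C\omega_e$. The Chernoff bounds for $\langle F_e,\theta\rangle$ and $\|F_e\|^2$ give, for $u\ge0$,
$$\mathbb P\big(|\langle F_e,\theta\rangle|>C\sqrt{\omega_eu}\big)\le2e^{-u},\qquad\mathbb P\big(\|F_e\|^2>C\omega_e(k+u)\big)\le e^{-u}.\tag{10}$$

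### 4.2 A dual certificate

**Lemma 4.3.** *Suppose that the placements in $E_o$ have weight $\lambda>0$. For inactive $e\in E_o$, choose numbers $s_e\in[0,\lambda]$ and $p_e$ with $|p_e|\le\lambda-s_e$, and put*
$$Y_e=\Big(|\langle F_e,\theta\rangle|+\frac{\|F_e\|^2}{2\lambda}-\frac{s_e}2\Big)_+ .$$
*For all other placements put $p_e=\lambda_e\operatorname{sgn}D_e\chi$ and $s_e=Y_e=0$. Then the minimizer of $J$ satisfies*
$$\mathbb E\|\hat x-g\|^2\le C\Big(k+\Big\|\sum_ep_e\,e\Big\|^2+\sum_e\mathbb EY_e^2\Big).$$

*Proof.* Set $F_e=0$ outside $E_o$. Let $q_e$ be the projection of $p_e\theta+F_e$ onto the ball of radius $\lambda_e$. For active $e$ we have $F_e=0$, so $q_e=p_e\theta$. Hence $\zeta=\sum_ee\,q_e$ is a subgradient of the regularizer at $g$. In other words, $g$ is the minimizer for the data $g+\zeta$. Proximal mappings are nonexpansive, so $\|\hat x-g\|\le\|\xi-\zeta\|$.

By Lemma 4.2,
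$$\xi-\zeta=\sum_yR^y\xi_y-\Big(\sum_ep_e\,e\Big)\theta+\sum_ee\,(p_e\theta+F_e-q_e).$$
The first sum has expected squared norm at most $Ck$. Only inactive $e\in E_o$ contribute to the last sum. For these, $p_e^2\le\lambda^2-\lambda s_e$, and so
$$\|p_e\theta+F_e-q_e\|\le\frac{(\|p_e\theta+F_e\|^2-\lambda^2)_+}{2\lambda}\le Y_e .$$
The supports of the placements have bounded overlap, which completes the proof. ∎

### 4.3 Attaining the lower bound

We return to general $m$ and $\sigma$.

**Theorem 4.4.** *Consider the edge scene with (1).*

*(a) Give the horizontal and vertical first differences the weight $\lambda=\sigma\sqrt k\,N^{1/4}$, and all other stencils the weight zero. Then $J$ has a unique global minimizer, and*
$$\mathbb E\operatorname{Err}(\hat x)\le C\big(N/k+\sqrt N\big).$$

*(b) Let $m=0$ and $0\le\rho_0\le c/\log^4N$. Give these two stencils the weight $\lambda$ with $\lambda^2=\sigma^2k\min\{\sqrt N,1/\rho_0\}$, and all others arbitrary weights in $[0,\rho_0\lambda]$. Then*
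$$\mathbb E\operatorname{Err}(\hat x)\le C\big(N/k+\sqrt N+\rho_0N\big).$$

*Proof.* We begin with (b) and rescale to $\sigma=1$. The parallel curves of $\Sigma$ that meet the image are convex and have length $O(N)$. Hence, for every $d\ge0$,
$$\#\{e\in E_1:d\le d_e<d+1\}\le CN.\tag{11}$$

Put $\Lambda=1+k/\lambda$. By (10) there is a constant $C_1$ such that
$$\mathbb P\Big(|\langle F_e,\theta\rangle|+\frac{\|F_e\|^2}{2\lambda}>C_1\Lambda\omega_e(1+u)\Big)\le3e^{-u}.$$
For inactive $e\in E_1$ we choose $s_e=8C_1\Lambda\omega_e^2$. For small $c$ and large $N$, the ratio $\lambda/(\sqrt k\log^2N)$ exceeds any prescribed constant, so $s_e\le\lambda$. Since $s_e/2\ge C_1\Lambda\omega_e(1+3\omega_e)$, integrating the tail gives
$$\mathbb EY_e^2\le C\Lambda^2\omega_e^2(3+d_e)^{-3}.$$
By (11), $\sum_e\mathbb EY_e^2\le C\Lambda^2N$.

We define $p_e$ row by row; the columns are treated in the same way. Number the horizontal placements of a row by $i=1,\dots,N-1$. Let $\bar p$ be the piecewise linear interpolant of the value $0$ at $i=0,N$ and of the values $\lambda\operatorname{sgn}D_e\chi$ at the active placements. Let $p_i$ be $\bar p_i$ clipped to $[-(\lambda-s_i),\lambda-s_i]$, where $s_0=s_1$ and $s_N=s_{N-1}$. The contribution of the row to $\sum_ep_ee$ at its $i$th pixel has modulus
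$$|p_i-p_{i-1}|\le|\bar p_i-\bar p_{i-1}|+|s_i-s_{i-1}|.$$

Active placements have $d_e\le1$, and $d_e$ changes by at most $1$ between neighbors. So the second term is at most $C\Lambda\omega_e/(1+d_e)$. By (11), its squares sum to at most $C\Lambda^2N$ over the image.

The first term vanishes in rows that miss $A$. In a row with $n_A\ge1$ pixels of $A$, its squares sum to at most $C\lambda^2/n_A$. Since $\partial K$ is $C^2$, the set $K$ contains discs of a fixed radius touching it at a highest and at a lowest point. By convexity, a horizontal chord of $NK$ at distance $\tau$ from the nearer horizontal supporting line then has length at least $c\sqrt{N\tau}$. Thus, summing over the rows that meet $A$,
$$\sum\frac1{n_A}\le2+C\sum_{\tau=1}^N(N\tau)^{-1/2}\le C .$$

Finally, there are $O(N)$ active placements outside $E_1$. They contribute at most $C\rho_0^2\lambda^2N$ to the squared norm. Lemma 4.3 now gives
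$$k\,\mathbb E\operatorname{Err}(\hat x)\le C\big(k+\lambda^2+N+Nk^2/\lambda^2+\rho_0^2\lambda^2N\big).$$
Inserting $\lambda$ proves (b), and also (a) for $m=0$.

Now let $m>0$ in (a). By (1), we may rotate each cyclic channel so that its data lie in $[-3\pi/8,3\pi/8]$. Consider the map that fixes the half circle $[-\pi/2,\pi/2]$ and reflects the other half onto it. It increases no distance, hence no first order term. It strictly decreases the data term whenever it moves a value. So every global minimizer has its cyclic components in $[-\pi/2,\pi/2]$.

On such images, $J$ coincides with the functional for $\mathbb R^k$-valued data. The unique minimizer of the latter is such an image too, by clipping. The two minimizers therefore agree, and (a) follows from the case $m=0$. ∎

## 5 Applications

### 5.1 Stacking versus frame-wise denoising at an edge

Let $\mathcal R_{\mathrm{stack}}$ be the infimum over the weights of the expected error of a global minimizer of $J$. Let $\mathcal R_{\mathrm{frame}}$ be the corresponding quantity when each frame is denoised separately with its own weights.

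**Corollary 5.1.** *Consider the edge scene with (1) and $|h_t|\ge\sigma$ for all $t$. Then*
$$c\min\{k,\sqrt N\}\le\frac{\mathcal R_{\mathrm{frame}}}{\mathcal R_{\mathrm{stack}}}\le C\sqrt N .$$
*If also $H^2\ge\sigma^2\sqrt N$, the ratio has exact order $\min\{k,\sqrt N\}$. If the weights for the stack are restricted to $\rho\ge\rho_0>0$, the ratio is at most $C/\rho_0$.*

*Proof.* Theorems 3.5 and 4.4(a) with $k=1$ give $cN\le\mathcal R_{\mathrm{frame}}\le CN$. Now apply the same theorems to the stack. ∎

*Remark.* The floor $\sqrt N$ is caused by the functional and not by a lack of information. Let $m=0$ and $H^2\ge C\sigma^2(k+\log N)$. With probability at least $1-1/N$, all $\|\xi_z\|$ are less than $H/4$. Then two pixels lie on the same side of the edge exactly when their data differ by less than $H/2$. Averaging over the two classes thus reproduces the estimator that knows $A$, whose expected error is $2$.

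### 5.2 Second order differences at a crease

For the crease scene, the gain continues until the error per frame is bounded.

**Theorem 5.2.** *Consider the crease scene, so that $m=0$ and $\mathcal W$ consists of the seven stencils of [1].*

*(a) Give the horizontal and vertical second differences the weight $\lambda$ with $\lambda^2=C_2\sigma^2N^2(k+N)$, for a sufficiently large constant $C_2$. Give all other stencils the weight zero. Then, for every $h$,*
$$\mathbb E\operatorname{Err}(\hat x)\le C(N/k+1).$$

*(b) Suppose that $H^2\ge\sigma^2N^{3/2}$, or that $k=1$ and $H\ge\sigma$. Then, for all weights,*
$$\mathbb E\operatorname{Err}(\hat x)\ge c(N/k+1).$$

*Proof.* (a) Rescale to $\sigma=1$. Along each row and each column, $\chi$ is convex and has exactly one kink. The kink lies on $\Sigma$, at a pixel coordinate between $3a$ and $5a$. For $e\in E_2$, let $\tau_e$ be the distance from the center of $e$ to the kink of its line. Then $e$ is active exactly when $\tau_e<1$, and in that case $D_e\chi>0$. For inactive $e$ we have $\omega_e\le4\tau_e^2$, and we set
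$$s_e=\frac{\lambda\tau_e^2}{2N^2}+\tau_e^{5/4}\le\lambda .$$

Fix a smooth $\varphi\colon\mathbb R\to[0,1]$ that equals $1$ on $[\frac14,\frac34]$ and vanishes outside $[\frac18,\frac78]$. If $e$ is centered at position $i$ of its line, put $p_e=\varphi(i/N)(\lambda-s_e)$. For active $e$ this equals $\lambda$, as Lemma 4.3 requires.

Along a line, the first differences of $s_e$ are at most $C\lambda/N$ in modulus, because $\lambda\ge N^{3/2}$. The second differences are at most
$$C\big(\lambda/N^2+(1+\tau_e)^{-3/4}\big).$$
By the product rule, the second differences of $p_e$ obey the same bound. Therefore
$$\Big\|\sum_ep_e\,e\Big\|^2\le C(\lambda^2/N^2+N)\le C(k+N).$$

Moreover, for inactive $e\in E_2$,
$$Y_e\le\big(|\langle F_e,\theta\rangle|-\tfrac12\tau_e^{5/4}\big)_++\frac1{2\lambda}\big(\|F_e\|^2-\tfrac12C_2(k+N)\tau_e^2\big)_+ .$$
For large $C_2$, (10) gives
$$\mathbb EY_e^2\le C\tau_e^2\exp(-c\sqrt{\tau_e})+C\tau_e^4\lambda^{-2}\exp(-N).$$
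These bounds sum to at most $C$ along each of the $2N$ lines. Lemma 4.3 proves (a).

(b) In the shifted coordinates, let $Z=\{(i,2i):3\le i\le a-3\}$. For $z\in Z$ and $\|u\|_\infty\le2$ we have
$$\chi(z+u)-\chi(z)=\max\{2u_1,u_2\}.$$
It follows that $e(z)<0<D_e\chi$ for each of the following placements:

- the first differences from $z$ to $z+u$, for $u=(1,0),(0,1),(1,1),(1,-1)$;
- the two second differences centered at $z$;
- the two mixed differences with $z$ as lower left or upper right corner.

For each stencil $w$, the numbers $|e(z)|$ of the listed placements sum to $\|w\|_1/2$. Adding $\frac12\delta_z$ to $\chi$ decreases $|D_e\chi|$ by $|e(z)|/2$ for these placements. For the others it increases $|D_e\chi|$ by at most $|e(z)|/2$. Hence Lemma 3.3 applies with $\varepsilon=1$, which settles $k=1$. The list also shows that $T(\chi)\ge c\lambda N$.

Now let $H^2\ge\sigma^2N^{3/2}$. With probability at least $1-CN^{-1/4}$, both (5) and $|\langle\xi,\chi\theta\rangle|\le\sigma N^{1/8}\|\chi\|$ hold. Put $U=\|v\|+\sigma N^{1/8}$, and suppose that $U^2\le\sigma^2N$. Lemma 3.2 then gives $\Delta(\chi)\le C\lambda/\sqrt N$. Since $\|\chi\|\le CN^2$, (3) yields
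$$c\lambda N\le C\lambda/\sqrt N+CN^2U .$$
Thus $\lambda\le CNU$ and $\Delta(\chi)\le C\sqrt NU$, and (5) gives $U^2\ge c\sigma^2N$. So on this event $U^2\ge c\sigma^2N$ in any case, and $\mathbb E\operatorname{Err}(\hat x)\ge cN/k$.

Finally, $\sum_zr_z=0$ by Lemma 3.1, and $r=\xi-v$. Hence $\|v\|^2\ge N^{-2}\|\sum_z\xi_z\|^2$. The right side has expectation $k\sigma^2$, so $\mathbb E\operatorname{Err}(\hat x)\ge1$. ∎

## Discussion and Future Research

For the edge scene, the stacking proposed in [1] gains a polynomial factor although it never compares two frames with each other. The reason is that the error of order $N$ along the edge is tied to the single direction $h$ in channel space, so all $k$ frames share it. The remaining directions cost order $\sqrt N$ each. No choice of weights and no further stencils remove this cost. Second order terms of comparable weight destroy the gain at an edge, whereas in our crease scene they permit a gain of order $N$.

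Our scenes are model cases. The film in [1] also has a non-constant background and wrapped Gaussian noise, and we treat neither. We have not optimized the constants, so the results make no numerical prediction for that experiment. For $1<k<\sqrt N$, we do not know whether the lower bound $N/k$ holds under $H^2\ge k\sigma^2$ alone. It would also be interesting to know which arrangements of creases allow the rate of Theorem 5.2, and whether that rate holds for global minimizers with cyclic channels at a fixed noise level.

## References

[1] R. Bergmann, A. Weinmann. A second order TV-type approach for inpainting and denoising higher dimensional combined cyclic and vector space data. *J. Math. Imaging Vis.* 55 (2016). arXiv:1501.02684.

[2] R. Bergmann, F. Laus, G. Steidl, A. Weinmann. Second order differences of cyclic data and applications in variational denoising. *SIAM J. Imaging Sci.* 7 (2014).

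[3] K. Bleakley, J.-P. Vert. The group fused Lasso for multiple change-point detection. arXiv:1106.4199 (2011).

[4] X. Bresson, T. F. Chan. Fast dual minimization of the vectorial total variation norm and applications to color image processing. *Inverse Probl. Imaging* 2 (2008).

[5] S. Chatterjee, S. Goswami. New risk bounds for 2D total variation denoising. *IEEE Trans. Inf. Theory* 67 (2021). arXiv:1902.01215.

[6] A. S. Dalalyan, M. Hebiri, J. Lederer. On the prediction performance of the Lasso. *Bernoulli* 23 (2017).

[7] J. Duran, M. Moeller, C. Sbert, D. Cremers. Collaborative total variation: a general framework for vectorial TV models. *SIAM J. Imaging Sci.* 9 (2016).

[8] J.-C. Hütter, P. Rigollet. Optimal rates for total variation denoising. *Proc. COLT* (2016). arXiv:1603.09388.

[9] K. Lounici, M. Pontil, S. van de Geer, A. B. Tsybakov. Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.* 39 (2011).

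[10] F. Ortelli, S. van de Geer. Adaptive rates for total variation image denoising. *J. Mach. Learn. Res.* 21 (2020). arXiv:1911.07231.

[11] S. Oymak, B. Hassibi. Sharp MSE bounds for proximal denoising. *Found. Comput. Math.* 16 (2016).

[12] L. I. Rudin, S. Osher, E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D* 60 (1992).

[13] T. Zhang. Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising. arXiv:2611.40270 (2026).
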